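# NEAR-OPTIMAL STATIC ALLOCATION FOR SELECTING SMALL QUANTILES AT EVERY BUDGET, WITH A BOUNDED NUMBER OF EXTRA SAMPLES PER POPULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranking and selection procedure based on quantiles divides a budget of $n$ samples among $d$ independent populations and keeps those with the $m$ smallest sample quantiles. Large deviations theory identifies the static allocation with the best exponential decay rate of the probability of incorrect selection. We treat the probability itself, for every $n$, $d$ and $m$ and for arbitrary distributions. As in the large deviations approach, the allocation is computed from the distributions. For fixed $\varepsilon$ and quantile levels bounded away from 0 and 1, polynomially many convex programs yield an allocation of $n+O(d/\varepsilon^2)$ samples whose error probability is at most $1+\varepsilon$ times the minimum over all static allocations of $n$ samples. Under the Almost-Exponential Time Hypothesis, no polynomial-time method attains any constant factor with $d^{1-\gamma}$ extra samples, for any fixed $\gamma>0$. We also give normal populations, growing in number, for which the rate-optimal allocation errs with probability tending to one while the minimum error probability tends to zero.

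## 1 INTRODUCTION

Ranking and selection (R&S) uses simulation output to decide which of several system designs to retain. Replications are costly, and the reliability of the decision depends on how they are divided among the designs. When the concern is risk or a service guarantee, designs are naturally compared through a quantile of their output, such as the value at risk of a portfolio or a delay that most customers will not exceed.

The probability of incorrect selection is a complicated function of the sample sizes, so it is usually replaced by its exponential decay rate. Glynn and Juneja (2004) develop this approach for means. Pasupathy, Szechtman, and Yücesan (2010) carry it over to the selection of the $m$ smallest of $d$ quantiles. Under regularity conditions, they express the rate-optimal allocation through a nested optimization problem, and they simplify it by means of a single threshold. Peng et al. (2021) and Shin, Broadie, and Zeevi (2022) design sequential sampling policies for the best quantile, with asymptotic guarantees. Zhang and Ong (2021) bound the error of an adaptive elimination method under conditions on the hazard rates.

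The decay rate ignores every subexponential factor, including those that grow with the number of populations. For the selection of the best mean, Cao et al. (2023) propose an allocation that depends on the budget. Closest to our aim, Shi, Peng, and Tuffin (2024) obtain a Bahadur–Rao expansion of the error probability for the best mean, valid for a fixed set of populations with densities as the budget grows. They then optimize its truncations for normal populations. We know of no earlier allocation for quantile selection with a guarantee, relative to the minimum error probability, that is uniform in the budget, the distributions and the number of populations.

This paper provides such a guarantee for the model of Pasupathy, Szechtman, and Yücesan (2010). Sampling is independent and static, selection is by sample quantiles, and the allocation may depend on the distributions. We impose no regularity conditions on the distributions.

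- Theorem 1 comes within a factor $1+\varepsilon$ of the minimum error probability at budget $n$. For quantile levels bounded away from 0 and 1, it uses $O(1/\varepsilon^2)$ extra samples per population and, for fixed $\varepsilon$, polynomially many convex programs.
- Theorem 2 gives a much simpler rule with two thresholds. With extra samples of the same order, it comes within a universal constant factor of the best allocation that gives every population a specified minimum sample size.
- Proposition 4 shows that the rate-optimal allocation has no such guarantee, even for normal populations.
- Theorem 3 shows, under a complexity hypothesis, that a polynomial-time method cannot reduce the total number of extra samples from $O(d)$ to $d^{1-\gamma}$.

Section 2 sets up the problem. Section 3 compares sample quantiles with transformed normal variables, and Section 4 proves the convexity property on which the allocations rest. Section 5 constructs the allocations, Section 6 contains the lower bounds, and Section 7 concludes.

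## 2 PROBLEM DEFINITION

Population $k\in\{1,\dots,d\}$ has an arbitrary distribution function $F_k$ and a level $\alpha_k\in[\tau,1-\tau]$, where $0<\tau\le1/2$. Write $F_k^{-1}(u)=\inf\{x:F_k(x)\ge u\}$ and $q_k=F_k^{-1}(\alpha_k)$. For a given $1\le m<d$ we assume

$$q_1\le\dots\le q_m<q_{m+1}\le\dots\le q_d,$$

and put $\mathscr A=\{1,\dots,m\}$ and $\mathscr B=\{m+1,\dots,d\}$.

An *allocation* is a vector $\mathbf n$ of $d$ positive integers, with total $|\mathbf n|$. All observations are independent, and $Y_k$ is the $\lceil\alpha_kn_k\rceil$-th smallest of the $n_k$ observations from population $k$. Let $U=\max_{i\in\mathscr A}Y_i$ and $V=\min_{j\in\mathscr B}Y_j$. Counting ties as errors, the probability of incorrect selection and its minimum at a budget $n\ge d$ are

$$Q(\mathbf n)=P(U\ge V),\qquad Q^*(n)=\min_{|\mathbf n|\le n}Q(\mathbf n).$$

Let $\mathrm{kl}(\alpha,v)=\alpha\log\frac\alpha v+(1-\alpha)\log\frac{1-\alpha}{1-v}$. The *rate-optimal* fractions $\mathbf p$ of Pasupathy, Szechtman, and Yücesan (2010) maximize

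$$\min_{i\in\mathscr A,\,j\in\mathscr B}G_{i,j},\qquad G_{i,j}=\inf_x\{p_i\,\mathrm{kl}(\alpha_i,F_i(x))+p_j\,\mathrm{kl}(\alpha_j,F_j(x))\},\tag{1}$$

over the probability simplex. Our benchmark is $Q^*(n)$.

Throughout, fix $\varepsilon\in(0,1/3]$ and set

$$K=\frac9{\varepsilon^2},\qquad r_k=\frac K{\alpha_k(1-\alpha_k)},\qquad R=\sum_{k=1}^dr_k,\qquad \eta=\frac{\tau^{4K/\tau}}e.\tag{2}$$

Thus $K\ge81$ and $d\le R\le 18d/(\tau\varepsilon^2)$.

Thresholds will be chosen from the grid

$$\mathscr G_M=\{q_m,q_{m+1}\}\cup\{F_k^{-1}(l/M):1\le k\le d,\ 1\le l<M\},$$

which has at most $dM$ points. Call a component of $\mathbb R\setminus\mathscr G_M$ a *cell*. Every $F_k$ gives every cell mass at most $1/M$. Hence, if $|\mathbf n|\le n$, the expected number of observations in any cell is at most $n/M$.

## 3 NORMAL COMPARISON

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Define

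$$z(\alpha,v)=\operatorname{sgn}(v-\alpha)\sqrt{2\,\mathrm{kl}(\alpha,v)}\in[-\infty,\infty],\qquad \varphi_k(u)=\inf\{x:z(\alpha_k,F_k(x))\ge u\}.$$

The function $\varphi_k:\mathbb R\to\mathbb R$ is nondecreasing, and $\varphi_k(0)=q_k$. For real $t_k>0$ and independent standard normal variables $Z_k$, we use

$$\tilde Y_k=\varphi_k(Z_k/\sqrt{t_k})$$

as a proxy for a sample quantile based on $t_k$ observations. With $B$ binomial with parameters $n_k$ and $v$, we have

$$P(Y_k>x)=P(B<\alpha n_k),\quad P(\tilde Y_k>x)=\bar\Phi(\sqrt{t_k}\,z(\alpha,v))\quad\text{for }\alpha=\alpha_k,\ v=F_k(x),\tag{3}$$

$$P(Y_k<x)=P(B\le\alpha n_k),\quad P(\tilde Y_k<x)=\bar\Phi(\sqrt{t_k}\,z(\alpha,v))\quad\text{for }\alpha=1-\alpha_k,\ v=1-F_k(x^-).\tag{4}$$

In (3), $x\ge q_k$ implies $v\ge\alpha$, and $v>\alpha$ implies $x\ge q_k$. The same holds in (4) with $x\le q_k$. The next result bounds $P(B\le\alpha N)$ from above and $P(B<\alpha N)$ from below, so it applies to both (3) and (4). This lets us give each later argument for $\mathscr A$ and obtain its counterpart for $\mathscr B$ by reflecting the real line.

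**Proposition 1.** *Let $\alpha\in[\tau,1-\tau]$, $r=K/(\alpha(1-\alpha))$ and $t>0$. Let $B$ be binomial with parameters $N\ge1$ and $v$, and write $z=z(\alpha,v)$.*

*(a) If $v\ge\alpha$ and $N\ge t+r$, then $P(B\le\alpha N)\le e^\varepsilon\,\bar\Phi(\sqrt t\,z)$.*

*(b) If $v\ge\alpha$, $N\ge r$ and $t\ge N+r$, then $\bar\Phi(\sqrt t\,z)\le e^\varepsilon P(B<\alpha N)$.*

*(c) If $P(B<\alpha N)\le\eta$ and $t\ge N+3r$, then $v>\alpha$ and $\bar\Phi(\sqrt t\,z)\le e^\varepsilon P(B<\alpha N)$.*

*Proof.* The case $v=1$ is trivial, and $v=0$ satisfies none of the hypotheses, so let $0<v<1$. We use the following inequality of Zubkov and Serov (2013), which goes back to Alfers and Dinges (1984). For integers $1\le k\le N-2$,

$$\bar\Phi\big(\sqrt N\,z(k/N,v)\big)\le P(B\le k)\le\bar\Phi\big(\sqrt N\,z((k+1)/N,v)\big).\tag{5}$$

We first control the dependence of $z$ on its first argument. For $\beta\in(0,1)$ let $\sigma_\beta^2=\beta(1-\beta)$ and $\theta=\log\frac v{1-v}-\log\frac\beta{1-\beta}$. Then $\mathrm{kl}(\beta,v)=\log(1-\beta+\beta e^\theta)-\beta\theta$. As a function of $\theta$, this vanishes at 0 together with its derivative, and its second derivative is $v(1-v)\ge\sigma_\beta^2e^{-|\theta|}$. Therefore

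$$\mathrm{kl}(\beta,v)\ge\sigma_\beta^2(e^{-|\theta|}-1+|\theta|)\ge\frac{\sigma_\beta^2\theta^2}{2+|\theta|},$$

and solving for $|\theta|$ gives

$$|\theta|\le\frac{|z(\beta,v)|}{\sigma_\beta}+\frac{z(\beta,v)^2}{2\sigma_\beta^2}.\tag{6}$$

Since $\partial_\beta\mathrm{kl}(\beta,v)=-\theta$, it follows that $|\partial_\beta z(\beta,v)|\le1/\sigma_\beta+|z(\beta,v)|/(2\sigma_\beta^2)$ for $\beta\ne v$.

Put $\sigma=\sigma_\alpha$, $u=N\sigma^2$ and $\zeta=z/\sigma$. In (a) and (b) we have $u\ge K$ and $\zeta\ge0$. If $|\beta-\alpha|\le1/N$, then $\sigma_\beta^2\ge\sigma^2-1/N\ge\sigma^2/2$, and Gronwall's inequality yields

$$\sqrt N\,|z(\beta,v)-z|\le\sqrt N\,(\sqrt2\,\sigma+z)(e^{1/u}-1)\le D,\qquad D:=\frac{2(1+\zeta)}{\sqrt u}.$$

Let $w=\sqrt N\,z=\sqrt u\,\zeta$. Applying (5) with $k=\lceil\alpha N\rceil-1$ and with $k=\lfloor\alpha N\rfloor$, we get

$$\bar\Phi(w+D)\le P(B<\alpha N)\le P(B\le\alpha N)\le\bar\Phi(w-D).\tag{7}$$

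Let $x=\sqrt t\,z$. Because $|t\sigma^2-u|\ge K$ and $u\ge K$,

$$|x-w|\ge(\sqrt{u+K}-\sqrt u)\,\zeta\ge\frac{0.4K\zeta}{\sqrt u},\qquad\text{so}\qquad\delta:=D-|x-w|\le\frac{2-K\zeta/3}{\sqrt u}.$$

In (a) we have $w-D=x-\delta$, and in (b) we have $w+D=x+\delta$. If $\delta\le0$, both claims follow from (7). Otherwise $\zeta<6/K$. The normal hazard rate is at most $w+D+1$ on $(-\infty,w+D]$. Hence the shift by $\delta$ changes $\log\bar\Phi$ by at most

$$\delta(w+D+1)\le\Big(2-\frac{K\zeta}3\Big)\zeta+\frac{2(D+1)}{\sqrt K}\le\frac3K+\frac5K+\frac2{\sqrt K}\le\frac3{\sqrt K}=\varepsilon.$$

This proves (a) and (b).

For (c), write $p=P(B<\alpha N)$, which is nonincreasing in $v$. If $N\ge r$, part (b) shows that $p\ge e^{-\varepsilon}/2>\eta$ at $v=\alpha$. Thus $v>\alpha$, and (b) applies.

Suppose that $N<r$, so that $N\le2K/\tau$. At $v=\alpha$, the point $k=\lceil\alpha N\rceil-1$ has probability at least $\tau^N\ge\sqrt{e\eta}>\eta$. Again $v>\alpha$. Take $\beta=\alpha$ in (6) to get $0<\theta\le\frac12+\zeta^2$. The likelihood ratio of $v$ to $\alpha$ at $k$ is

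$$e^{\theta(k-\alpha N)-N\mathrm{kl}(\alpha,v)}\ge e^{-\theta-K\zeta^2/2}.$$

Consequently $p\ge\sqrt\eta\,e^{-(K+2)\zeta^2/2}$. Since $p\le\eta$, we conclude that

$$p\ge p^2/\eta\ge e^{-(K+2)\zeta^2}\ge e^{-3K\zeta^2/2}\ge e^{-tz^2/2}\ge\bar\Phi(\sqrt t\,z).\qquad\square$$

## 4 CONVEXITY

A set $\mathcal K\subset[0,\infty)^2$ is *increasing* if it is preserved when either coordinate is increased. In digital communications, error probabilities in planar Gaussian noise are known to be convex in a single signal-to-noise ratio; see Loyka, Kostina, and Gagnon (2013). We need joint convexity when the two precisions vary separately.

**Proposition 2.** *For every increasing Borel set $\mathcal K\subset[0,\infty)^2$, the function*

$$f(t_1,t_2)=P\big((Z_1/\sqrt{t_1},\,Z_2/\sqrt{t_2})\in\mathcal K\big)$$

*is convex on $(0,\infty)^2$.*

*Proof.* Rescaling the coordinates preserves increasing sets, so it suffices to examine the Hessian at $(1,1)$. The variables $S_i=Z_i^2/2$ have density $\rho(s)=e^{-s}/\sqrt{\pi s}$. The set $\mathcal K'=\{(x^2/2,y^2/2):(x,y)\in\mathcal K\}$ is increasing, and

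$$4f(t_1,t_2)=\frac{\sqrt{t_1t_2}}\pi\int_{\mathcal K'}\frac{e^{-t_1s_1-t_2s_2}}{\sqrt{s_1s_2}}\,ds_1\,ds_2.$$

Let $\mathcal E=\{(S_1,S_2)\in\mathcal K'\}$. We may assume $P(\mathcal E)>0$. Differentiation under the integral shows that the Hessian of $4f$ at $(1,1)$ has entries

$$H_{ii}=E\big[(S_i-\tfrac12)^2-\tfrac12;\,\mathcal E\big],\qquad H_{12}=E\big[(S_1-\tfrac12)(S_2-\tfrac12);\,\mathcal E\big].$$

Up to a null set, $\mathcal E=\{S_1\ge a(S_2)\}$ for a nonincreasing function $a$ with values in $[0,\infty]$. For every $a\in[0,\infty]$,

$$\int_a^\infty(s-\tfrac12)\rho(s)\,ds=a\rho(a),\qquad\int_a^\infty\big((s-\tfrac12)^2-\tfrac12\big)\rho(s)\,ds=(a+\tfrac12)\,a\rho(a),$$

where the right sides are read as zero at $a=0$ and $a=\infty$. With $\xi=a(S_2)\rho(a(S_2))\ge0$, these identities give

$$H_{11}\ge\tfrac12E\xi\ge0,\qquad H_{12}=E[(S_2-\tfrac12)\xi]\ge-\tfrac12E\xi\ge-H_{11}.$$

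By symmetry, $H_{22}\ge0$ and $H_{12}\ge-H_{22}$. So $H_{12}^2\le H_{11}H_{22}$ whenever $H_{12}\le0$.

Now let $H_{12}>0$, and put $m_i=E[S_i-\frac12\mid\mathcal E]$. The conditional mean $E[S_1\mid S_2,\mathcal E]$ is nonincreasing in $S_2$, because $a$ is. Hence $\operatorname{Cov}(S_1,S_2\mid\mathcal E)\le0$, and

$$0<H_{12}\le P(\mathcal E)\,m_1m_2.$$

Polar coordinates give the formula of Craig (1991),

$$P(S_1\ge ta)=\frac2\pi\int_0^{\pi/2}e^{-ta/\cos^2\psi}\,d\psi,$$

so this probability is log-convex in $t$. It also equals $\sqrt t\int_a^\infty(\pi s)^{-1/2}e^{-ts}ds$. The second derivative of its logarithm at $t=1$ is therefore $\operatorname{Var}(S_1\mid S_1\ge a)-\frac12$, which must be nonnegative.

Conditioning on the other coordinate now gives $\operatorname{Var}(S_i\mid\mathcal E)\ge\frac12$, that is, $H_{ii}\ge P(\mathcal E)m_i^2$. Once more $H_{12}^2\le H_{11}H_{22}$. $\square$

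Taking $\mathcal K=[z,\infty)\times[0,\infty)$ shows that $\bar\Phi(z\sqrt t)$ is convex in $t$ for $z\in[0,\infty]$. It follows that $\log\Phi(z\sqrt t)$ is concave.

For finite measures $\mu,\nu$ on $\mathbb R$, define the bilinear form

$$\langle\mu,\nu\rangle=(\mu\otimes\nu)\{(x,y):x\ge y\}.$$

Writing $\mathcal L(X)$ for the law of $X$, we have $Q(\mathbf n)=\langle\mathcal L(U),\mathcal L(V)\rangle$.

**Proposition 3.** *(a) If $\mu(x,\infty)\le c\,\mu'(x,\infty)$ and $\nu(-\infty,x)\le c\,\nu'(-\infty,x)$ for all $x$, then $\langle\mu,\nu\rangle\le c^2\langle\mu',\nu'\rangle$.*

*(b) Let $(E_i)$ and $(E_i')$ be two finite families of independent events. If $P(E_i')\le cP(E_i)$ for all $i$, with $c\ge1$, then $P(\cup E_i')\le cP(\cup E_i)$.*

*(c) Let $\mu_0,\nu_0$ be fixed finite measures, $\mathscr A'\subset\mathscr A$ and $\mathscr B'\subset\mathscr B$. Suppose that $a\ge q_i$ for $i\in\mathscr A'$ and $b\le q_j$ for $j\in\mathscr B'$. Then*

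$$\Big\langle\mu_0+\sum_{i\in\mathscr A'}\mathcal L(\tilde Y_i)|_{(a,\infty)},\ \ \nu_0+\sum_{j\in\mathscr B'}\mathcal L(\tilde Y_j)|_{(-\infty,b)}\Big\rangle$$

*is convex in $\mathbf t$.*

*Proof.* (a) By taking limits, the hypotheses extend to closed half-lines. Apply Fubini's theorem once in each argument.

(b) Retain each $E_i'$ independently with probability $1/c$. The probability that some retained event occurs is at least $P(\cup E_i')/c$ and at most $P(\cup E_i)$.

(c) Expand by bilinearity. A term with one proxy is a mixture of functions $\bar\Phi(z\sqrt{t_k})$ with $z\in[0,\infty]$. A term with two proxies is the probability that $(Z_i/\sqrt{t_i},-Z_j/\sqrt{t_j})$ belongs to

$$\{(x,y):\varphi_i(x)>a,\ \varphi_j(-y)<b,\ \varphi_i(x)\ge\varphi_j(-y)\}.$$

This set lies in the positive quadrant, because $\varphi_i(0)\le a$ and $\varphi_j(0)\ge b$. It is increasing, so Proposition 2 applies. $\square$

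## 5 QUANTILE SELECTION

A union bound describes $P(U>x)$ accurately only where that probability is small. We therefore describe the rest of the law of $U$ by a bounded number of thresholds. A bounded number of populations will be treated exactly, and all others will be replaced by their proxies. Let

$$g_l=e^{-l\varepsilon},\qquad J=\lceil\varepsilon^{-2}\rceil,\qquad M=\Big\lceil\frac{2n}{\varepsilon g_{2J}}\Big\rceil,\qquad h=\Big\lceil\frac{\log(2/\varepsilon)}\eta\Big\rceil.$$

A *profile* for $\mathscr A$ consists of the following data:

- a set $H\subset\mathscr A$ with $|H|\le h$, and sample sizes $n_i\in\{1,\dots,n\}$ for $i\in H$;
- an integer $L$ with $J<L\le2J$;
- points $x_1\le\dots\le x_L$ of $\mathscr G_M$ such that $x_1\ge q_i$ for all $i\in\mathscr A\setminus H$.

For $i\in H$, let $Y_i^\circ$ be the sample quantile based on $n_i$ observations. For $i\in\mathscr A\setminus H$, let $Y_i^\circ=\tilde Y_i$, where $t_i$ is a decision variable. These variables are independent. The profile defines the measure

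$$\mu=\sum_{l=1}^{L-1}(g_{l-1}-g_l)\delta_{x_l}+g_{L-1}\delta_{x_L}+\sum_{i\in\mathscr A}\mathcal L(Y_i^\circ)|_{(x_L,\infty)},$$

where $\delta_x$ is the unit mass at $x$. With $x_0=-\infty$, its tail is

$$\mu(x,\infty)=\begin{cases}g_l+\sum_iP(Y_i^\circ>x_L),&x_l\le x<x_{l+1},\ \ 0\le l<L,\\[2pt]\sum_iP(Y_i^\circ>x),&x\ge x_L.\end{cases}\tag{8}$$

The profile also imposes the constraints

$$P\Big(\max_{i\in\mathscr A}Y_i^\circ>x_l\Big)\le g_{l-1},\qquad l=2,\dots,L.\tag{9}$$

A profile for $\mathscr B$ is the mirror image. It has a set $H'\subset\mathscr B$ with its sample sizes, an integer $L'$, and grid points $y_1\ge\dots\ge y_{L'}$ with $y_1\le q_j$ for $j\in\mathscr B\setminus H'$. It defines the corresponding measure $\nu$ and the constraints $P(\min_jY_j^\circ<y_l)\le g_{l-1}$ for $2\le l\le L'$.

For each pair of profiles, consider the program

$$\min_{\mathbf t}\ \langle\mu,\nu\rangle\quad\text{s.t. the constraints of both profiles},\quad t_k\ge1,\quad\sum_{k\in H\cup H'}n_k+\sum_{k\notin H\cup H'}t_k\le n+3R.\tag{10}$$

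A feasible point yields the allocation $\mathbf N$ with $N_k=n_k$ for $k\in H\cup H'$ and $N_k=\lceil t_k+r_k\rceil$ otherwise.

**Theorem 1.** *Let the distributions be arbitrary, with $q_m<q_{m+1}$ and $\alpha_k\in[\tau,1-\tau]$, and let $n\ge d$ and $\varepsilon\in(0,1/3]$. The programs (10) are convex, at least one of them is feasible, and their number is at most $n^{C(\varepsilon,\tau)}$. An optimal solution of the program with the smallest value yields an allocation $\mathbf N$ satisfying*

$$|\mathbf N|\le n+\frac{45}{\varepsilon^2}\sum_{k=1}^d\frac1{\alpha_k(1-\alpha_k)}\qquad\text{and}\qquad Q(\mathbf N)\le e^{12\varepsilon}\,Q^*(n).$$

*Proof.* The objective is convex by Proposition 3(c). Constraint (9) can be written as

$$\sum_{i\in\mathscr A}\log P(Y_i^\circ\le x_l)\ge\log(1-g_{l-1}).$$

Each nonconstant summand has the form $\log\Phi(z\sqrt{t_i})$ with $z\ge0$, and is concave. The feasible set is thus convex and compact. Each side has at most $(dn+1)^hJ(dM)^{2J}$ profiles, which gives the stated count since $2\le d\le n$. Also $|\mathbf N|\le n+4R+d\le n+5R$, as claimed.

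*The objective bounds the error probability.* Take any feasible point, and let $Y_i$ and $U$ refer to the allocation $\mathbf N$ that it yields. Proposition 1(a) gives

$$P(Y_i>x)\le e^\varepsilon P(Y_i^\circ>x)\qquad\text{for }x\ge x_1,\ i\in\mathscr A.$$

For $x\ge x_L$, the union bound then gives $P(U>x)\le e^\varepsilon\mu(x,\infty)$. For $x_l\le x<x_{l+1}$ with $1\le l<L$, Proposition 3(b) and (9), which is trivial for $l=1$, give

$$P(U>x)\le e^\varepsilon g_{l-1}=e^{2\varepsilon}g_l.$$

For $x<x_1$ we have $\mu(x,\infty)\ge1$. By (8), therefore, $P(U>x)\le e^{2\varepsilon}\mu(x,\infty)$ for every $x$. The reflected bound holds for $V$, so Proposition 3(a) gives

$$Q(\mathbf N)\le e^{4\varepsilon}\langle\mu,\nu\rangle.\tag{11}$$

*An optimal allocation determines feasible programs.* Now let $Y_i$ and $U$ refer to an allocation $\mathbf n$ attaining $Q^*(n)$, and put $T(x)=P(U>x)$. For $1\le l\le2J$, let $x_l$ be the least grid point with $T(x_l)\le g_l$. It exists because $T\le n/M\le g_{2J}$ at the largest grid point.

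The cell immediately to the left of $x_l$ contains $U$ with probability at most $n/M\le g_l-g_{l+1}$. At the left endpoint of that cell, possibly $-\infty$, the function $T$ exceeds $g_l$. Hence

$$T(x_l)\le g_l,\qquad T(x)\ge g_{l+1}\quad\text{for }x<x_l.\tag{12}$$

Let $H=\{i\in\mathscr A:P(Y_i>x_1)>\eta\}$. By independence,

$$e^{-\eta|H|}\ge P(U\le x_1)\ge1-e^{-\varepsilon}\ge\varepsilon/2,$$

so $|H|\le h$. Keep the sample sizes $n_i$ for $i\in H$, and set $t_i=n_i+3r_i$ for the other $i\in\mathscr A$. Proposition 1(c) shows that $x_1\ge q_i$ for $i\in\mathscr A\setminus H$, and that

$$P(Y_i^\circ>x)\le e^\varepsilon P(Y_i>x)\qquad\text{for }x\ge x_1,\ i\in\mathscr A.\tag{13}$$

Each $L\in\{J+1,\dots,2J\}$ now gives a profile, with measure $\mu_L$. Its constraints (9) hold by (12), (13) and Proposition 3(b). Construct measures $\nu_{L'}$ for $\mathscr B$ in the same way. The budget constraint holds too, so $\mathbf t$ is feasible in all $J^2$ resulting programs.

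*One of these programs has a small value.* We average over the cut level $L$, in the manner of the shifting technique of Hochbaum and Maass (1985). If $x\ge x_L$, then $T(x)\le g_J\le e^{-1/\varepsilon}\le\varepsilon/2$. It follows that

$$\sum_{i\in\mathscr A}P(Y_i>x)\le-\log(1-T(x))\le\frac{T(x)}{1-T(x)}\le e^\varepsilon T(x),$$

and (13) gives $\mu_L(x,\infty)\le e^{2\varepsilon}T(x)$. In particular $\mu_L(x_L,\infty)\le e^{2\varepsilon}g_L\le2g_L$. If instead $x_l\le x<x_{l+1}$ with $0\le l<L$, then $T(x)\ge g_{l+2}$ by (12), so

$$\mu_L(x,\infty)\le g_l+2g_L\le e^{2\varepsilon}(1+2g_{L-l})\,T(x).$$

For a fixed $x$, the index $l$ does not depend on $L$, and $\sum_{s\ge1}g_s\le1/\varepsilon$. The average $\bar\mu=J^{-1}\sum_L\mu_L$ therefore satisfies

$$\bar\mu(x,\infty)\le e^{2\varepsilon}\Big(1+\frac2{\varepsilon J}\Big)T(x)\le e^{4\varepsilon}T(x)\qquad\text{for all }x.$$

The reflected bound holds for the average $\bar\nu$. By bilinearity and Proposition 3(a),

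$$\min_{L,L'}\langle\mu_L,\nu_{L'}\rangle\le\langle\bar\mu,\bar\nu\rangle\le e^{8\varepsilon}Q^*(n).$$

Combining this with (11) completes the proof. $\square$

The number of extra samples does not depend on $n$. For fixed populations, the allocations of Theorem 1 therefore attain at least the decay rate of any fixed vector of fractions, including the rate-optimal one.

For finitely supported distributions with rational masses and levels, the construction can be carried out in time polynomial in $n$ and the input length, for fixed $\varepsilon$ and $\tau$. Indeed, the functions in (10) are then formed from polynomially many binomial and normal tails, and can be evaluated to exponential accuracy in polynomial time. Their gradients are at most exponentially large, and each objective either vanishes identically or has an exponentially small lower bound. The ellipsoid method (Grötschel, Lovász, and Schrijver 1988) can therefore meet the optimal value and the profile constraints up to factors $e^\varepsilon$. This only changes $e^{12\varepsilon}$ to $e^{15\varepsilon}$.

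### 5.1 Crossing two thresholds

The exponent $C(\varepsilon,\tau)$ in Theorem 1 is very large. If a constant factor is acceptable, one threshold on each side suffices. For $q_m\le a<b\le q_{m+1}$, define

$$W_{a,b}(\mathbf t)=\sum_{i\in\mathscr A}P(\tilde Y_i\ge b)+\sum_{j\in\mathscr B}P(\tilde Y_j\le a)+\sum_{i\in\mathscr A,\,j\in\mathscr B}P(\tilde Y_i\ge\tilde Y_j,\ \tilde Y_i>a,\ \tilde Y_j<b).$$

The first two sums resemble the threshold bound of Pasupathy, Szechtman, and Yücesan (2010). The third is a pairwise union bound restricted to a region, a device familiar from coding theory (Gallager 1963). Given the budget $n$, let

$$W(\mathbf t)=\min\big\{1,\ \min_{a,b}W_{a,b}(\mathbf t)\big\},$$

where $a<b$ range over $\mathscr G_{8n}\cap[q_m,q_{m+1}]$.

Write $\mathbf r=(r_1,\dots,r_d)$. Inequalities and ceilings of vectors are taken coordinatewise. Let $Q^\circ(n)$ be the minimum of $Q(\mathbf n)$ over allocations with $|\mathbf n|\le n$ and $\mathbf n\ge\mathbf r$.

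**Theorem 2.** *Under the assumptions of Theorem 1, let $n\ge\sum_k\lceil r_k\rceil$.*

*(a) Each $W_{a,b}$ is convex. For all $\mathbf t\in(0,\infty)^d$, and all allocations $\mathbf n\ge\mathbf r$ with $|\mathbf n|\le n$,*

$$Q(\lceil\mathbf t+\mathbf r\rceil)\le e^{2\varepsilon}W(\mathbf t),\qquad W(\mathbf n+\mathbf r)\le13e^{2\varepsilon}Q(\mathbf n).$$

*(b) If $\mathbf t$ minimizes $W$ subject to $\mathbf t\ge\mathbf 1$ and $|\mathbf t|\le n+R$, then $\mathbf N=\lceil\mathbf t+\mathbf r\rceil$ satisfies*

$$|\mathbf N|\le n+3R,\qquad Q(\mathbf N)\le13e^{4\varepsilon}Q^\circ(n).$$

*(c) If $n\ge4R$ and the budget constraint in (b) is replaced by $|\mathbf t|\le n-2R$, then*

$$|\mathbf N|\le n,\qquad Q(\mathbf N)\le13e^{4\varepsilon}d^{6R/n}\,Q^\circ(n)^{1-3R/n}.$$

*Proof.* For $a\ge q_m$ and $b\le q_{m+1}$, put

$$\mu=\delta_a+\sum_{i\in\mathscr A}\mathcal L(\tilde Y_i)|_{(a,\infty)},\qquad\nu=\delta_b+\sum_{j\in\mathscr B}\mathcal L(\tilde Y_j)|_{(-\infty,b)}.$$

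Then $\langle\mu,\nu\rangle=W_{a,b}(\mathbf t)$ if $a<b$, and $\langle\mu,\nu\rangle\ge1$ otherwise. Convexity follows from Proposition 3(c). Under the allocation $\lceil\mathbf t+\mathbf r\rceil$, Proposition 1(a) and the union bound give $P(U>x)\le e^\varepsilon\mu(x,\infty)$ for all $x$. Reflection and Proposition 3(a), together with $Q\le1$, prove the first inequality in (a).

For the second inequality, take $\mathbf t=\mathbf n+\mathbf r$. Under the allocation $\mathbf n$, let $T(x)=P(U>x)$ and $\Lambda(x)=\sum_{i\in\mathscr A}P(Y_i>x)$. Choose $a$ to be the least grid point with $a\ge q_m$ and $\Lambda(a)\le1$. The largest grid point qualifies, so $a$ exists. Since $T\ge1-e^{-\Lambda}$,

$$\Lambda(x)\le\frac{T(x)}{1-e^{-1}}\le1.6\,T(x)\qquad\text{for }x\ge a.$$

We claim that $T(x)\ge e^{-\varepsilon}/2$ for $x<a$. If $a=q_m$, then $T(x)\ge P(Y_m>x)$, and the claim follows from (3) and Proposition 1(b) at $v=\alpha_m$. If $a>q_m$, then $\Lambda>1$ at the preceding grid point. Removing the intervening cell gives $T(x)\ge1-e^{-1}-1/8>1/2$.

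Proposition 1(b) now yields

$$\mu(x,\infty)\le\mathbf 1\{x<a\}+e^\varepsilon\Lambda(\max\{x,a\})\le3.6\,e^\varepsilon T(x).$$

Choose $b$ by reflection. Then $W(\mathbf t)\le\langle\mu,\nu\rangle\le3.6^2e^{2\varepsilon}Q(\mathbf n)$, which proves (a). Part (b) follows by combining the two inequalities in (a).

For (c), let $s=1-3R/n\in[1/4,1)$. Each of the at most $d^2$ terms of $W_{a,b}$ is the standard normal measure of a planar set whose intersection with each ray from the origin is empty or a half-line. In polar coordinates, such a term $f$ satisfies $f(s\mathbf t)=Ee^{-s\varrho^2/2}$. Here $\varrho\in[0,\infty]$ depends on $\mathbf t$ and on a uniform angle, but not on $s$. Jensen's inequality gives $f(s\mathbf t)\le f(\mathbf t)^s$, and hence

$$W(s\mathbf t)\le d^{2(1-s)}W(\mathbf t)^s.$$

If $\mathbf n$ attains $Q^\circ(n)$, then $s(\mathbf n+\mathbf r)$ is feasible in (c). The bound on $Q(\mathbf N)$ follows from (a), and $|\mathbf N|\le n-R+d\le n$. $\square$

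## 6 LOWER BOUNDS

### 6.1 The rate-optimal allocation

The fractions that maximize (1) need not give a small error probability, even when the budget is large enough to permit one.

**Proposition 4.** *Let $m=1$ and $\alpha_k=1/2$, and let the populations be normal with unit variance and means $0,1/d,1,\dots,1$. Let $\mathbf p$ be rate-optimal. There is a constant $c>0$ such that, for $n=\lfloor cd^2\log d\rfloor$ and any allocations with $\max_k|n_k-np_k|=O(1)$,*

$$Q(\mathbf n)\to1\qquad\text{as }d\to\infty.$$

*On the other hand, $Q^*(n')\to0$ as $d\to\infty$ whenever $n'/d^2\to\infty$.*

*Proof.* Let $d\ge3$, $\Delta=1/d$ and $I(x)=\mathrm{kl}(1/2,\Phi(x))$. The function $I$ is even and strictly increasing on $[0,\infty)$, and $I(x)\sim x^2/\pi$ as $x\to0$. Let $\Gamma$ be the optimal value of (1).

Equal allocation shows that $\Gamma\ge I(\Delta/2)/d$. Taking $x=\Delta$ in $G_{1,2}$ shows that $\Gamma\le p_1I(\Delta)$. Thus $p_1\ge(1+o(1))/(4d)$, so $n_1\to\infty$ and $Y_1\to0$ in probability.

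Every $G_{1,j}$ equals $\Gamma$, since otherwise we could reduce $p_j$ slightly and scale up all other fractions. For $j\ge3$, splitting the infimum in (1) at $x=1/2$ gives $\Gamma\ge\min\{p_1,p_j\}I(1/2)$. As $p_1I(1/2)>\Gamma$, we obtain

$$p_j\le\Gamma/I(1/2)=O(d^{-2}).$$

If $c$ is small enough, it follows that $P(Y_j\le-1)\ge\Phi(-2)^{n_j}\ge d^{-1/2}$ for all $j\ge3$ and all large $d$. By independence $P(V\le-1)\to1$, and so $Q(\mathbf n)\to1$.

For the last claim, give $\lfloor n'/3\rfloor$ samples to each of the first two populations and $d$ samples to each of the others. Chernoff bounds at the threshold $\Delta/2$ show that, for large $d$,

$$Q^*(n')\le2e^{-\lfloor n'/3\rfloor I(\Delta/2)}+d\,e^{-dI(1/2)}\to0.\qquad\square$$

### 6.2 The number of extra samples

The Almost-Exponential Time Hypothesis states that for no $\gamma>0$ can 3SAT on $v$ variables be decided in time $O(2^{v^{1-\gamma}})$. The *density* of a set of $\kappa$ vertices in a graph is the number of edges it spans divided by $\binom\kappa2$.

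Assuming this hypothesis, Manurangsi (2026, Theorem 1) proves the following. Given a graph on $v$ vertices and an integer $\kappa$, no polynomial-time algorithm distinguishes the case in which there is a $\kappa$-clique from the case in which every $\kappa$ vertices have density at most $2^{-\sqrt{\log_2v}}$. Algorithms here are deterministic.

**Theorem 3.** *Assume the Almost-Exponential Time Hypothesis, and fix $C\ge1$ and $\gamma\in(0,1)$. Consider instances with $\alpha_k=1/2$ and finitely supported distributions with rational masses. No algorithm running in time polynomial in $n$ and the input length always returns an allocation $\mathbf N$ with*

$$|\mathbf N|\le n+d^{1-\gamma}\qquad\text{and}\qquad Q(\mathbf N)\le C\,Q^*(n).$$

*Proof.* We may take $C$ to be an integer. We first encode a covering problem as a selection problem, and then encode the clique problem as a covering problem.

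*From covering to selection.* Consider a bipartite multigraph on $\mathscr A\cup\mathscr B$ whose link $l\in\{1,\dots,L\}$ joins $i_l\in\mathscr A$ to $j_l\in\mathscr B$. Some members of $\mathscr A$ are *marked*. Under an allocation, call $i\in\mathscr A$ *covered* if $n_i\ge2$, and call $j\in\mathscr B$ *covered* if $n_j\ge3$. Let $\Psi(\mathbf n)$ be the number of links with both ends uncovered plus the number of uncovered marked populations.

Given a bound $\bar n$ on the total sample size, put $\xi=1/(4L+4)$ and $\delta=\xi/(3\bar n^2)$. Define the distributions as follows.

- Population $i\in\mathscr A$ has mass $\delta^l$ at each $l$ with $i_l=i$. It has mass $\delta^{L+1}$ at $L+1$ if it is marked. Its remaining mass is at 0.
- Population $j\in\mathscr B$ has mass $\delta^{L+1-l}$ at each $l$ with $j_l=j$. Its remaining mass is at $L+1$.

The medians are 0 on $\mathscr A$ and $L+1$ on $\mathscr B$. We claim that

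$$\tfrac12\Psi(\mathbf n)\le\delta^{-(L+1)}Q(\mathbf n)\le2\Psi(\mathbf n)+1\qquad\text{whenever }|\mathbf n|\le\bar n.\tag{14}$$

For the lower bound, associate with each doubly uncovered link $l$ the event that the first observations from $i_l$ and $j_l$ both equal $l$. Associate with each uncovered marked population the event that its observation equals $L+1$. In each case, require all other observations to equal their population medians. These events are disjoint, and each forces $U\ge V$. Each has probability at least $\delta^{L+1}(1-2\delta)^{\bar n}\ge\delta^{L+1}/2$.

For the upper bound, let $u_l$ and $v_l$ be the indicators that $i_l$ and $j_l$ are uncovered. Some observation from $\mathscr A$ exceeds $l$ with probability at most $2\bar n\delta^{l+1}$. If none does, $U\ge l$ requires an observation of $i_l$ to equal $l$, and it requires two such observations when $i_l$ is covered. This argument and its reflection give

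$$P(U\ge l)\le\delta^l(u_l+\xi),\qquad P(V\le l)\le\delta^{L+1-l}(2v_l+\xi).$$

Likewise $P(U=L+1)\le\delta^{L+1}(\psi+\xi)$, where $\psi$ counts the uncovered marked populations. Therefore

$$Q(\mathbf n)\le P(U=L+1)+\sum_{l=1}^LP(U\ge l)P(V\le l)\le\delta^{L+1}\Big(\psi+\xi+\sum_{l=1}^L(2u_lv_l+4\xi)\Big),$$

which proves (14).

*From cliques to covering.* Take a graph $(\mathcal V,\mathcal F)$ and an integer $\kappa\ge2$, and let $s=\binom\kappa2$. We may assume $|\mathcal F|\ge s$. Put

$$c=4|\mathcal F|(|\mathcal V|+|\mathcal F|),\qquad\omega=c^{\lceil1/\gamma\rceil},\qquad w=\omega|\mathcal F|.$$

For each vertex or edge $o$, create groups of populations $A_o\subset\mathscr A$ and $B_o\subset\mathscr B$. Let $|B_o|=w$. Let $|A_o|=2w$ if $o$ is a vertex, and $|A_o|=2w+\omega$ if $o$ is an edge. Mark the members of $A_v$ for every vertex $v$.

Join all of $A_o$ to all of $B_o$. Also join all of $A_f$ to all of $B_v$ whenever $v$ is an endpoint of the edge $f$. Give every link multiplicity $10Cw\kappa+1$. Finally, set

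$$n=d+2w(|\mathcal V|+|\mathcal F|)+\omega(|\mathcal F|-s),\qquad\bar n=n+\omega.$$

The budget and the length of the resulting instance are polynomial in the size of the graph. Since $d\le c\omega$, we have $d^{1-\gamma}<\omega$.

Suppose that the graph has a $\kappa$-clique. Cover $B_o$ for the vertices and edges $o$ of the clique, and cover $A_o$ for all other $o$. This can be done with exactly $n$ samples. Every link then has a covered end, and $\Psi=2w\kappa$. By (14), an algorithm as in the theorem returns an allocation with

$$|\mathbf N|<n+\omega,\qquad\Psi(\mathbf N)\le2C(4w\kappa+1)\le10Cw\kappa.\tag{15}$$

Conversely, suppose that some allocation satisfies (15). Because of the multiplicities, every link has a covered end. For each $o$, therefore, $A_o$ or $B_o$ is entirely covered, which takes at least $2w$ samples beyond the one that each population must receive. After these samples are accounted for, fewer than $\omega(|\mathcal F|-s+1)\le w$ remain.

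Covering all of $A_f$ for an edge $f$ takes $\omega$ of the remaining samples. Hence there are at least $s$ edges $f$ for which $A_f$ is not entirely covered. If $v$ is an endpoint of such an edge, then $B_v$ is entirely covered. Fewer than $w$ members of $A_v$ can then be covered, so $A_v$ contributes at least $w$ to $\Psi$.

These edges thus have at least $\kappa$ and at most $10C\kappa$ endpoints in total. The set of endpoints has density at least $\kappa(\kappa-1)/(10C\kappa)^2\ge1/(200C^2)$. By averaging, so does one of its subsets of size $\kappa$.

Testing (15) on the output of the algorithm would therefore distinguish graphs with a $\kappa$-clique from graphs in which every $\kappa$ vertices have density below $1/(200C^2)$. For large graphs, this contradicts the result of Manurangsi. $\square$

## 7 CONCLUDING REMARKS

The probability of incorrectly selecting the $m$ smallest quantiles can be brought within any fixed factor $1+\varepsilon$ of its static minimum by convex programming, at every budget and for arbitrary distributions. For levels bounded away from 0 and 1, the cost is a bounded number of extra samples per population. Under the hypothesis of Theorem 3, the power of $d$ in this cost cannot be lowered by a polynomial-time method. We have not optimized the constants, and Theorem 1 is a statement about tractability rather than a practical algorithm. The two-threshold rule is the more natural basis for computation.

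Like the rate-optimal fractions, our allocations are functions of the distributions. For means, Goldberger (2026) shows that with three or more populations no adaptive procedure matches the best static decay rate on every instance. The cost of estimating the distributions while sampling is a separate question, which the results above do not address.
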